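# The Cost of Preemption in Dynamic Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Causality (DC), due to Gladyshev et al., counts an event as a cause if changing it would prevent or postpone the computation of the effect. It agrees with Halpern's modified definition HP^m on the standard example of late preemption. We show that extending this agreement to networks of such examples can require exponentially large models. Our bounds are unconditional and concern causes among $n$ binary inputs. They apply to every recursive model with the same inputs and outcome, provided that the context enters only through the inputs. For one network with $7n$ variables, reproducing the HP^m causes in all contexts requires $2^n$ computation steps. For another, under an explicit distribution on contexts with two competing processes, listing the causes (conjunctions included) correctly with probability $1/2+\varepsilon$ takes $2^{\Theta(\varepsilon^2n)}$ steps, for fixed small $\varepsilon$ and large $n$. On a third family, crediting exactly one of the competing processes in every context takes $n^{\Theta(\log n)}$ steps, even if the model may choose which.

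## 1 Introduction

A theory of actual causality should say which events brought about a particular outcome. A central difficulty is *preemption*, where one process produces the outcome and a backup would have produced it otherwise. The modified Halpern–Pearl definition HP^m [8] handles this by holding the backup at its actual, inactive value. In general this involves a search, and verifying a singleton cause is NP-complete [9].

Gladyshev, Alechina, Dastani, Doder and Logan [6] observe that the structural equations already distinguish the two processes. When the equations are evaluated step by step, the backup delivers the outcome later. Their definition, DC, applies the but-for test at the step at which the outcome is computed, and needs no temporal information beyond the model. They report that it agrees with HP^m on the commonly discussed examples, and give a polynomial-time bound for singleton causes.

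In this paper we ask how far this agreement can be extended. A single disagreement would not settle the matter, because DC is sensitive to how a situation is modelled. If a backup is computed too early, one may insert a variable to slow it down. We therefore let the modeller add any variables and rewrite any equations. Only the inputs and the outcome are kept, and the context must act through the inputs. The situations to be modelled are networks built entirely from late preemptions. In these, HP^m names exactly the inputs on the route by which the outcome was produced.

We prove three results, where $n$ is the number of inputs.

1. On a network with $7n$ variables, agreement with HP^m in all contexts requires $2^n$ steps. A model with $2^{o(\sqrt n)}$ steps disagrees on about half of the inputs in almost all contexts (Theorem 1).
2. For each fixed $q\ge2$, we give networks of bounded degree and a distribution on contexts in which exactly $q$ routes compete. A model with $2^{o(n)}$ steps gives the right list of causes among the inputs, conjunctions included, with probability at most $1/q+o(1)$. For $q=2$ and fixed small $\varepsilon$, probability $1/2+\varepsilon$ costs $2^{\Theta(\varepsilon^2n)}$ steps (Theorem 2).
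3. Suppose we set HP^m aside and ask only that DC credit one route, of the modeller's choice, whenever the outcome occurs. On suitable layered networks this costs $n^{\Theta(\log n)}$ steps. For general monotone outcomes the worst case is $2^{\Theta(n)}$ (Theorem 3).

Each lower bound on steps is also a lower bound on the number of variables.

Section 2 gives the definitions. Section 3 introduces preemption networks and an example on which DC and HP^m differ. Section 4 proves the bounds, and Section 5 discusses their scope and related work.

## 2 Preliminaries

We take causal models and HP^m from [8, 9], and DC from [6].

### 2.1 Causal Models

A causal model $\mathcal M$ has finitely many exogenous variables $\mathcal U$ and endogenous variables $\mathcal V$, all with finite ranges. Each $V\in\mathcal V$ has a structural equation $\mathcal F_V$ that gives its value in terms of the other variables. A *context* $u$ assigns values to $\mathcal U$. All our models are *recursive*, that is, their dependency graphs are acyclic.

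The *computation* of $(\mathcal M,u)$ is a sequence of partial assignments $\mathcal C(0),\mathcal C(1),\dots$. It starts with $\mathcal C(0)=u$. The assignment $\mathcal C(k+1)$ consists of $u$ and every $V=v$ such that $\mathcal F_V$ returns $v$ on all completions of $\mathcal C(k)$. Values persist once assigned, and every variable is eventually assigned.

In the computation for an intervention $\vec X\leftarrow\vec x'$, a variable in $\vec X$ still waits until its equation is determined. It then receives the value prescribed by $\vec x'$.

### 2.2 Two Definitions of Cause

We need only effects of the form $Y=1$.

**Definition 1** (HP^m and DC causes). *Suppose $\vec X=\vec x$ and $Y=1$ hold in $(\mathcal M,u)$. Consider the following conditions.*

**AC2m.** *For some $\vec x'$ and some $\vec W\subseteq\mathcal V\setminus\vec X$ with actual values $\vec w$, replacing the equations of $\vec X$ and $\vec W$ by the constants $\vec x'$ and $\vec w$ makes $Y=1$ false.*

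**DC2.** *For some $\vec x'$, the computation for $\vec X\leftarrow\vec x'$ does not contain $Y=1$ at the first step at which the actual computation does.*

*Then $\vec X=\vec x$ is an HP^m cause of $Y=1$ if $\vec X$ is a minimal set satisfying AC2m, and a DC cause if $\vec X$ is a minimal set satisfying DC2.*

### 2.3 Input Models

To compare different models of one situation, we fix the events whose causal status is in question.

**Definition 2** (Input model). *An input model has binary exogenous variables $U_1,\dots,U_n$, inputs $X_1,\dots,X_n$ with equations $X_i=U_i$, and a binary outcome $Y$. It may have any further endogenous variables, but only the equations of the inputs depend on exogenous variables. An input cause is a cause of $Y=1$ all of whose variables are inputs.*

The restriction on exogenous variables matters. An equation that read both $U_i$ and $X_i$ could detect an intervention and delay the outcome in response. We place no restriction on the ranges, in-degrees or equations of the further variables.

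Let $T(u)$ be the first step at which the computation contains $Y=1$, with $T(u)=\infty$ if there is none. The *resolution* of the model is the number of distinct finite values of $T$. We write $u^J$ for $u$ with the coordinates in $J$ flipped, and $u^i$ for $u^{\{i\}}$.

**Lemma 1.**

*(a) An input model of resolution $t$ has a computation lasting at least $t$ steps, and has at least $t$ endogenous variables.*

*(b) If $T(u)<\infty$, the DC input causes in $u$ correspond exactly to the minimal sets $J$ with $T(u^J)>T(u)$.*

*(c) For every $r:\{0,1\}^n\to\{1,\dots,t\}\cup\{\infty\}$, some binary input model with $n+t+1$ endogenous variables has $T=r+2$.*

*Proof.* (a) The finite values of $T$ are positive integers, so the largest is at least $t$. Each step assigns a new variable until all are assigned.

(b) Under any intervention on inputs, all inputs receive their values at step 1. No other equation reads the context. On the endogenous variables, the computation is therefore the ordinary one for the context given by these input values. Thus the inputs indexed by $J$ satisfy DC2 iff $T(u^{J'})>T(u)$ for some $J'\subseteq J$. The claim follows by taking minimal sets.

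(c) Add variables $D_1=X_1$ and $D_{k+1}=D_k$ for $k<t$. Let $Y=1$ iff $r(\vec X)$ is finite and $D_{r(\vec X)}=X_1$. If $r(u)=k<\infty$, the equation of $Y$ is determined exactly when $D_k$ has been assigned, which happens at step $k+1$. □

## 3 Problems With Repeated Preemption

We begin with the example that motivates DC, due to Lewis [13].

**Example 1** (Rock-throwing). *Suzy and Billy may each throw a rock at a bottle ($ST$, $BT$). Billy's rock hits only if Suzy's does not, and either hit shatters the bottle:*
$$SH=ST,\qquad BH=BT\wedge\neg SH,\qquad BS=SH\vee BH.$$

Here $T=3$ if Suzy throws and $T=4$ if only Billy does. When both throw, DC and HP^m both name Suzy's throw and not Billy's. We now let the shattering of one bottle prompt throws at others.

**Definition 3** (Preemption network). *Take a directed acyclic multigraph with a designated source and sink. Each link $e$ has a guard $g_e$, which is an input, a negated input or the constant true. The links entering each node are linearly ordered. The associated input model has the equations*
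$$H_e=B_{\mathrm{tail}(e)}\wedge g_e\wedge\bigwedge_{e'\prec e}\neg H_{e'},\qquad B_v=\bigvee_{e\text{ enters }v}H_e,$$
*where $e'\prec e$ ranges over earlier links entering the same node. For the source, $B$ stands for the constant 1. The outcome $Y$ is $B_{\mathrm{sink}}$.*

Example 1 is the network with two parallel links. A *route* is a path from source to sink, and it is *open* if all its guards are true. Clearly $Y=1$ iff some route is open. Every non-source node with $B_v=1$ has exactly one entering link with $H_e=1$. Following these links back from the sink gives the *actual route*.

**Proposition 1.** *If $Y=1$ in a preemption network, the HP^m input causes are exactly the singletons $X_i=u_i$ such that $X_i$ occurs in a guard on the actual route.*

*Proof.* Suppose $X_i$ occurs in the guard of a link $e$ on the actual route. Flip $X_i$ and hold at 0 every $H$-variable whose actual value is 0. Then $H_e=0$. The other links entering nodes of the route are held at 0, so each node of the route after $e$ has $B_v=0$. Hence $Y=0$.

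Conversely, intervene on inputs that do not occur on the actual route, and hold any other variables at their actual values. We show by induction that $B_v=1$ along the route. Let $e$ be a link of the route whose tail has value 1, and let $v$ be its head. If $B_v$ or $H_e$ is held fixed, then $B_v=1$. Otherwise, since $g_e$ is true, either $H_e=1$ or $H_{e'}=1$ for some $e'\prec e$. Again $B_v=1$. So AC2m fails. □

In these networks, then, HP^m gives the expected answer, and it can be read off in linear time. DC can give a very different answer.

**Example 2** (Relay). *There are $n$ stages. Stage $i$ has two bottles, $(i,0)$ and $(i,1)$, and its own Suzy and Billy. Suzy throws when bottle $(i-1,0)$ shatters, and aims at bottle $(i,X_i)$. Billy throws when bottle $(i-1,1)$ shatters, and has a rock for each bottle. Suzy's rock preempts Billy's. At stage 1 both throw unconditionally. The outcome is that bottle $(n,0)$ shatters.*

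Formally, the first link into $(i,b)$ comes from $(i-1,0)$ and has guard $X_i=b$. The second comes from $(i-1,1)$ and has guard true. The source serves as both $(0,0)$ and $(0,1)$. The model has $7n$ endogenous variables, each with at most two parents, and $Y=1$ in every context.

If the actual route passes through $(i,b)$, it arrives from $(i-1,b\oplus u_i)$. Put
$$p_i(u)=u_i\oplus u_{i+1}\oplus\dots\oplus u_n .$$
The route uses Suzy's rock at stage $i$ iff $p_i(u)=0$. By Proposition 1,
$$X_i=u_i\text{ is an HP}^m\text{ cause}\iff p_i(u)=0. \tag{1}$$

Whenever $X_i=u_i$ is a cause, the opposite value would not have been one. These verdicts therefore respect Sartorio's difference-making principle [17], unlike the verdict in the Switches example criticized in [6].

Now consider the computation. A bottle of stage 1 is assigned at step 3 if Suzy hits it, and at step 4 otherwise. Each later stage adds two steps, whoever hits, because a false guard sets Suzy's $H$-variable to 0 already at step 2. Hence $T(u)=2n+1+p_1(u)$.

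By Lemma 1, DC names *every* input if $u$ has even parity and *no* input otherwise. For $n=2$ and $u=(1,0)$, the second Suzy shatters the final bottle, but her aim is not a DC cause. For $u=(1,1)$ she aims at the other bottle, and her aim is a DC cause.

## 4 The Cost of Repairing the Model

We now allow the network to be replaced by any input model *with the same outcome*. This means a model with the same inputs in which $Y=1$ holds in the same contexts.

### 4.1 The Relay

For a model with the same outcome as the relay, let $\mathrm{err}(u)$ count the indices $i$ for which its DC verdict on the singleton $X_i=u_i$ differs from (1).

**Theorem 1.** *Let an input model of resolution $t$ have the same outcome as the $n$-stage relay.*

*(a) If $\mathrm{err}(u)=0$ for all $u$, then $t=2^n$. Conversely, some such model has exactly the HP^m input causes of the relay as its DC input causes, in every context.*

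*(b) For a uniformly random context $u$,*
$$\mathbb E\big[(\mathrm{err}(u)-n/2)^2\big]\le n\,\big(\lceil\log_2t\rceil+\tfrac12\big)^2 .$$

*Proof.* (a) The map $\rho(u)=\sum_i2^{i-1}p_i(u)$ is a bijection onto $\{0,\dots,2^n-1\}$. Flipping $u_i$ flips exactly $p_1,\dots,p_i$. If $\rho(u)<2^n-1$, let $i$ be least with $p_i(u)=0$. Then $\rho(u^i)=\rho(u)+1$. By (1) and Lemma 1(b), $T(u^i)>T(u)$. So $T$ increases strictly with $\rho$ and takes $2^n$ values.

For the converse, apply Lemma 1(c) to $\rho+1$. Flipping a nonempty set $J$ increases $\rho$ iff $p_{\max J}(u)=0$. The minimal such sets are the singletons in (1).

(b) Let $c_i(u)=(-1)^{p_i(u)}$. For real functions $g$ on $\{0,1\}^n$, put $\|g\|^2=\mathbb E[g(u)^2]$ and
$$(\Lambda g)(u)=\sum_ic_i(u)\,g(u^i).$$
We claim that $\|\Lambda g\|^2=n\|g\|^2$. The diagonal terms of the square contribute $n\|g\|^2$. For $i<j$, consider the cross term
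$$\mathbb E\big[c_i(u)c_j(u)\,g(u^i)g(u^j)\big].$$
Substituting $u^{\{i,j\}}$ for $u$ preserves $g(u^i)g(u^j)$ and $c_i(u)$, and negates $c_j(u)$. So this term is zero, which proves the claim.

Let $s(u)=\sum_ic_i(u)\,\mathbf 1[T(u)<T(u^i)]$. This is the number of inputs correctly named by DC minus the number wrongly named. There are $n/2+\frac12\sum_ic_i(u)$ HP^m causes, so
$$\mathrm{err}-n/2=\tfrac12\Lambda\mathbf 1-s. \tag{2}$$

Put $K=\lceil\log_2t\rceil$ and encode the values of $T$ by $K$-bit strings, preserving order. For a string $\pi$, let $g_\pi(u)$ be 1 if the code of $T(u)$ begins with $\pi$, and 0 otherwise. Comparing two codes at their first difference gives
$$\mathbf 1[T(u)<T(v)]=\sum_{k=0}^{K-1}\sum_{|\pi|=k}g_{\pi0}(u)\,g_{\pi1}(v).$$
Hence $s=\sum_ks_k$, where $s_k=\sum_{|\pi|=k}g_{\pi0}\cdot\Lambda g_{\pi1}$. For fixed $k$, the functions $g_{\pi0}$ have disjoint supports, as do the functions $g_{\pi1}$. Therefore
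$$\|s_k\|^2\le\sum_{|\pi|=k}\|\Lambda g_{\pi1}\|^2=n\sum_{|\pi|=k}\|g_{\pi1}\|^2\le n .$$
By (2) and the triangle inequality, $\|\mathrm{err}-n/2\|\le(K+\frac12)\sqrt n$. □

By Markov's inequality, if $\log t=o(\sqrt n)$ then $\mathrm{err}(u)=(\frac12+o(1))n$ in all but a vanishing fraction of contexts. Every model of polynomial size thus has asymptotically the error rate of a coin toss.

### 4.2 Naming the Actual Route

We next obtain a trade-off between resolution and accuracy whose exponent is tight up to a constant factor.

**Example 3** (Layered network). *The network $N(w,L)$ has a source, $L$ layers with nodes numbered $1,\dots,w$, and a sink. Links join the source to the first layer, each layer to the next, and the last layer to the sink, in all possible ways. Each link is guarded by its own input. Links entering a node are ordered by the numbers of their tails.*

There are $n=2w+(L-1)w^2$ inputs and $O(n)$ variables. We identify a context with the set $S$ of links whose guards are true. We view a route both as a set of links and as a word in $\{1,\dots,w\}^L$.

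Fix $q\ge2$ and $w=q^2$. Define a distribution $\mu$ on contexts as follows. Choose $i\in\{1,\dots,L\}$ uniformly. Then choose routes $A^1,\dots,A^q$ uniformly, subject to three conditions:

- they use $q$ distinct nodes in each of the layers $1,\dots,i$;
- they coincide in all later layers;
- $A^1_i<\dots<A^q_i$.

The context is $S=A^1\cup\dots\cup A^q$. Exactly these $q$ routes are open. They merge at a single node, where $A^1$ preempts the others, so $A^1$ is the actual route.

We say that a model *is right at $S$* if its DC input causes at $S$, including any conjunctions, are exactly the HP^m input causes in the network.

**Theorem 2.**

*(a) An input model of resolution $t$ with the same outcome as $N(q^2,L)$ is right at $S\sim\mu$ with probability at most*
$$\frac1q+q\sqrt{\frac{\ln t}{2L}} .$$

*(b) Let $q=2$ and $0<\varepsilon\le1/10$, and let $L$ be sufficiently large in terms of $\varepsilon$. The least resolution of such a model that is right with probability at least $1/2+\varepsilon$ lies between $e^{\varepsilon^2L/2}$ and $2^{50\varepsilon^2L}$.*

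For the upper bound we use a construction that will also be needed later. Let $f$ be a non-constant monotone Boolean function of the set $S$ of true inputs. Its *minterms* are the minimal sets with $f(S)=1$. For $N(w,L)$, the minterms of the outcome are the routes.

**Lemma 2.** *Give each minterm of $f$ a rank in $\{1,\dots,t\}$. There is an input model with outcome $f$ and resolution at most $t$ with the following property. Whenever a unique minterm $A\subseteq S$ has least rank, the DC input causes at $S$ are exactly the singletons from $A$.*

*Proof.* Let $r(S)$ be the least rank of a minterm contained in $S$, or $\infty$ if there is none, and apply Lemma 1(c). Removing an element of $A$ increases $r$. Flipping a set disjoint from $A$ leaves $A$ intact and cannot increase $r$. □

*Proof of Theorem 2.* (a) For a route $A$, let $\tau(A)=\max\{T(S'):S'\supseteq A\}$. This function takes at most $t$ values.

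Suppose the model is right at $S$. Flipping a set disjoint from $A^1$ cannot increase $T$, since a minimal such set would be a further cause. So $\tau(A^1)=T(S)$. The first link $e$ of $A^1$ is a cause and lies on no other $A^\beta$. Hence
$$\tau(A^\beta)\ge T(S\setminus\{e\})>\tau(A^1)\qquad(\beta=2,\dots,q). \tag{3}$$
It suffices to bound the probability that $\tau(A^1)$ is strictly smallest.

A pair $(\sigma,a)$ will describe a route as follows. Each $\sigma_j$ is a set of $q$ nodes of layer $j$, each $a_j$ lies in $\{1,\dots,q\}$, and the route uses the $a_j$-th smallest node of $\sigma_j$. Choose $(\sigma,a)$ uniformly and let $Z$ be the value of $\tau$ on this route. Put
$$I_i=I(Z;a_i\mid\sigma,a_{>i}),$$
the conditional mutual information in nats. The chain rule gives
$$\sum_{i=1}^LI_i=I(Z;a\mid\sigma)\le\ln t. \tag{4}$$

Fix $i$. Let $P(\sigma,\beta,a_{>i})$ be the law of $Z$ given $\sigma$, $a_i=\beta$ and $a_{>i}$. Let $Q(\sigma,a_{>i})$ be its law given only $\sigma$ and $a_{>i}$. The expected relative entropy of $P$ with respect to $Q$ is $I_i$. Pinsker's inequality $d_{TV}\le\sqrt{D_{KL}/2}$ [5] and concavity of the square root give
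$$\frac1q\sum_{\beta=1}^q\mathbb E\,d_{TV}\big(P(\sigma,\beta,a_{>i}),\,Q(\sigma,a_{>i})\big)\le\sqrt{I_i/2}. \tag{5}$$

Given $i$, generate descriptions $(\sigma^\beta,a^\beta)$ of the routes $A^\beta$, independently in each layer $j$.

- For $j<i$, let $(\sigma^1_j,\dots,\sigma^q_j)$ be a uniform ordered partition of the layer into sets of size $q$. Choose the $a^\beta_j$ independently and uniformly.
- For $j=i$, let all $\sigma^\beta_j$ equal one uniformly chosen set, and put $a^\beta_j=\beta$.
- For $j>i$, let all $(\sigma^\beta_j,a^\beta_j)$ equal one uniformly chosen pair.

This produces $\mu$ conditioned on $i$. The tuple $(\sigma^1,\dots,\sigma^q)$ is exchangeable and independent of the common indices $a_{>i}$, and each $\sigma^\beta$ is uniform.

Condition on this tuple and on $a_{>i}$. The values $\tau(A^\beta)$ are then independent, with laws $P(\sigma^\beta,\beta,a_{>i})$. Replace them by independent samples from the laws $Q(\sigma^\beta,a_{>i})$. The total variation distance between two product laws is at most the sum of the distances between their factors. After averaging over the conditioning, (5) shows that the replacement changes the probability of any event by at most $q\sqrt{I_i/2}$.

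After this averaging the new samples are exchangeable, so the first is strictly smallest with probability at most $1/q$. Given $i$, the model is therefore right with probability at most $1/q+q\sqrt{I_i/2}$. Averaging over $i$ and using (4) and concavity proves (a).

(b) The lower bound follows from (a). For the upper bound, let $m$ be the largest odd integer not exceeding $1/(25\varepsilon^2)$. Then $m\ge3$ and $m\ge1/(50\varepsilon^2)$.

Put $k=\lfloor L/m\rfloor$. Divide the last $km$ layers into blocks $1,\dots,k$ of $m$ consecutive layers, numbered towards the sink. Call nodes 3 and 4 *high*. Let $h_d(A)$ be 1 if most nodes of $A$ in block $d$ are high, and 0 otherwise. Apply Lemma 2 to the ranking
$$\rho(A)=1+\sum_{d=1}^k2^{d-1}h_d(A).$$
The resolution is at most $2^{L/m}\le2^{50\varepsilon^2L}$, and the model is right whenever $\rho(A^1)<\rho(A^2)$.

Condition on a value of $i$ in block $c$. The pairs $(h_d(A^1),h_d(A^2))$ are independent for different $d$. For $d>c$ their entries are equal, and for $d<c$ their laws are symmetric. Hence
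$$\Pr[\rho(A^1)<\rho(A^2)]-\Pr[\rho(A^1)>\rho(A^2)]=\mathbb E\,h_c(A^2)-\mathbb E\,h_c(A^1).$$
In layer $i$, the route $A^2$ is high with probability $5/6$ and $A^1$ with probability $1/6$. The other $m-1$ nodes of either route in block $c$ are independently high with probability $1/2$. So the right-hand side equals
$$\frac23\binom{m-1}{(m-1)/2}2^{1-m}\ \ge\ \frac{2}{3\sqrt{2m}},$$
using $\binom{2r}{r}\ge4^r/(2\sqrt r)$ for $r\ge1$.

It remains to account for ties. In each block $d<c$, with probability $3^{-m}$ all nodes of $A^1$ are high and none of $A^2$ is. So the ranks tie with probability at most $(1-3^{-m})^{c-1}$. The average of this bound over $c$ tends to 0 as $L\to\infty$. So does the probability that $i$ lies in no block. The model is therefore right with probability at least
$$\frac12+\frac1{3\sqrt{2m}}-o(1).$$
For large $L$ this exceeds $\frac12+\frac1{5\sqrt m}\ge\frac12+\varepsilon$. □

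### 4.3 Naming Any Route

A proponent of DC need not accept HP^m as the standard. We finally ask only that DC separate one successful process from its backups, and leave the choice of that process to the modeller.

**Definition 4** (Decisive model). *An input model with a non-constant monotone outcome $f$ is decisive if, in every context $S$ with $f(S)=1$, the inputs that are singleton DC causes form a minterm contained in $S$.*

Example 1 is decisive. By Proposition 1, the HP^m causes in $N(w,L)$ have the corresponding property with $O(n)$ variables.

**Theorem 3.**

*(a) Let $w\ge2$, $h\ge1$ and $L=2^h-1$. The least resolution $t$ of a decisive model with the same outcome as $N(w,L)$ satisfies*
$$w^h\,2^{-h(h+1)/2}\le t\le w^h\,2^{h(h-1)/2}.$$
*In particular, $t=n^{\Theta(\log n)}$ when $w=2^h$.*

*(b) Every non-constant monotone outcome on $n$ inputs has a decisive model of resolution at most $2^n$. For even $n\ge20$, some such outcome, computable by a Boolean circuit of polynomial size, requires resolution at least $2^{\lfloor n/10\rfloor}$.*

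Call two distinct minterms *rivals* if their union contains no third minterm.

**Lemma 3.** *In a decisive model, rivals $A$ and $A'$ satisfy $T(A)\ne T(A')$.*

*Proof.* Let $S=A\cup A'$. By symmetry, assume that the singleton causes at $S$ form $A$. Choose $a\in A\setminus A'$ and $a'\in A'\setminus A$.

In every context $S'$ with $A'\subseteq S'\subseteq S\setminus\{a\}$, the singleton causes form $A'$. So an input $e\in S'\setminus A'$ is a cause neither at $S'$ nor at $S'\setminus\{e\}$. Applying Lemma 1(b) in both contexts gives $T(S')=T(S'\setminus\{e\})$. Removing such inputs one at a time, we get $T(S\setminus\{a\})=T(A')$. In the same way, $T(S\setminus\{a'\})=T(A)$.

At $S$, the input $a$ is a cause and $a'$ is not. Hence $T(A')>T(S)\ge T(A)$. □

*Proof of Theorem 3.* (a) Two routes are rivals if the layers in which they differ form a nonempty interval. Call a set of words *free* if no two of them differ exactly on a nonempty interval. By Lemma 3, the values of $T$ partition the routes into at most $t$ free sets. For the lower bound it suffices to show that every free $F\subseteq\{1,\dots,w\}^{2^h-1}$ has density
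$$\delta\le\prod_{k=1}^h\frac{2^k}{w}.$$

We use induction on $h$, the case $h=0$ being trivial. Let $h\ge1$ and fix $x\in F$. Every word of $F$ agrees with $x$ somewhere, since otherwise the two would differ on the whole interval. So for some position $j$, at least $|F|/2^h$ words of $F$ have the letter $x_j$ there. Among all words with that letter at $j$, the set $F$ has density at least $\delta w/2^h$.

Either the first $2^{h-1}-1$ positions or the last $2^{h-1}-1$ positions avoid $j$. By averaging, we can fix all letters outside that interval so that the density remains at least $\delta w/2^h$. The resulting words on the interval form a free set, and the induction hypothesis gives the claim.

For the upper bound, say that layer $j$ has *level* $k$ if $2^k$ is the largest power of 2 dividing $j$. For a route $x$, let $z_k(x)$ be the sum of $x_j$ over the $2^{h-1-k}$ layers of level $k$. Rank routes lexicographically by $(z_{h-1},\dots,z_0)$. The number of ranks is at most
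$$\prod_{k=0}^{h-1}w\,2^{h-1-k}=w^h2^{h(h-1)/2}.$$

Suppose distinct open routes $x$ and $y$ both have least rank. Choose a layer $j$ of greatest level $k$ in which they differ, say with $x_j<y_j$. They agree in layers $j-2^k$ and $j+2^k$, where the source and sink count as layers $0$ and $2^h$. Replace the part of $y$ between these layers by that of $x$. The new route is open. It has the same sums as $y$ at levels above $k$, and a smaller sum at level $k$, a contradiction. So Lemma 2 gives a decisive model.

For $w=2^h$ we have $n=\Theta(8^h)$ and $t=2^{\Theta(h^2)}$.

(b) For the upper bound, give all minterms distinct ranks in Lemma 2.

For the lower bound we use intersecting codes [4]. Put $m=n/2$ and $k=\lfloor m/5\rfloor\ge2$, and choose a uniformly random $k\times m$ matrix $G$ over $\mathbb F_2$. For distinct nonzero $a,b\in\mathbb F_2^k$, the words $aG$ and $bG$ are independent and uniform. They have disjoint supports with probability $(3/4)^m$. Since $4^k(3/4)^{5k}<1$, some $G$ has no such pair. Its row space is a code with $2^k$ words, in which any two nonzero words have intersecting supports.

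Index the inputs by pairs $(j,b)$ with $1\le j\le m$ and $b\in\{0,1\}$. For a codeword $c$, let $A_c=\{(j,c_j):1\le j\le m\}$. Let $f(S)=1$ iff $S$ contains some $A_c$. This function is monotone, and its minterms are the sets $A_c$. It is computed by Gaussian elimination, since $S$ either forbids both values of a coordinate, prescribes its value, or leaves it free.

If $A_e\subseteq A_c\cup A_d$ for distinct codewords $c,d,e$, then $e+c$ and $e+d$ are nonzero codewords with disjoint supports. This is impossible. So all $2^k$ minterms are pairwise rivals, and Lemma 3 gives $t\ge2^k$. □

## 5 Discussion and Future Work

The lower bounds use one feature of DC: its verdicts on inputs come from comparing values of a single function $T$ of the context. They therefore hold for any variant satisfying Lemma 1(b). With real-valued delays, for example, they bound the number of distinct times at which the outcome must occur. They do not apply to the account of Beckers and Vennekens [1], where a timing is supplied in addition to the model and context. Nor do they rule out building a separate small model for each context.

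The polynomial-time bound in [6] is measured in the size of the model. Our results show that it cannot be combined with agreement on preemption by passing to a polynomially larger input model. The obstacle appears even on networks whose HP^m input causes are computable in linear time.

The closest lower bounds we know of concern shortest paths. Bernstein, Bodwin and Wein [2] show that preserving the shortest paths of a graph can require exponential aspect ratio. Wang and Wein [18] prove an exponential bound for integer weights in acyclic graphs. Those results concern additive weights and prescribed paths. Here $T$ is an arbitrary function of the context, Theorem 2 permits success barely above chance, and Theorem 3 prescribes no paths.

Several proof ideas come from elsewhere. The orientation of the cube given by (1) is that of Klee and Minty [12]. The operator $\Lambda$ is a skew-symmetric version of Huang's signing of the hypercube [10]. Choosing a random position of first difference, as in Theorem 2, is familiar from lower bounds for the greater-than problem [15], and a related multiscale construction is used for acyclic subgraphs in [3]. The ranking in Theorem 3(a) follows the recursive doubling used to isolate paths (see [14]), and the lower bound resembles the halving argument of Grigni and Sipser [7]. For perfect matchings, the rival relation is the graph of the Birkhoff polytope, whose independent sets were bounded by Kane, Lovett and Rao [11].

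Theorem 3 is necessarily a worst-case statement. The Isolation Lemma [16] states that independent uniform weights from $\{1,\dots,W\}$ give any nonempty family of subsets of an $n$-element set a unique lightest member with probability at least $1-n/W$. Fix any distribution on contexts in which the outcome occurs. By averaging and Lemma 2, some model of resolution $O(n^2/\eta)$ credits exactly one route with probability at least $1-\eta$. Naming some route is thus cheap on average, whereas by Theorem 2 naming the actual route is not.

It would be useful to characterize the preemption networks that have a polynomial-size DC model with the same input causes. Bounded width and bounded degree do not suffice, as the relay shows. We also leave open the best constants in the exponents of Theorems 2 and 3.
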